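\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\pe}{\mathit{pe}}
\newcommand{\dhk}{\mathit{dh}}
\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\f}[1]{\mathsf{#1}}

\title{Deciding Echo-Free Tagged Two-Party Protocols\\ by State Space Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tools such as Maude-NPA verify cryptographic protocols for an unbounded number of sessions, without abstracting nonces, by searching backwards from an attack pattern. State space reductions often make this search finite, but they carry no guarantee of doing so. We give reductions that always yield a finite search for two-party protocols satisfying two syntactic conditions. The protocol must be \emph{tagged}: each encryption or hash has its own constant tag and is parsed in the same way by both parties. It must also be \emph{echo-free}: roughly, no party both sends and relies on a term that combines two values of its peer with none of its own. Composed keys, temporary secrets and key cycles are allowed. So is Diffie-Hellman with commuting exponents, provided that honest exponents are never disclosed and Diffie-Hellman secrets are used only in keys and hashes. For this class secrecy and agreement are decidable in exponential time, and secrecy is EXPTIME-complete. In contrast, secrecy is undecidable for tagged echo-free protocols with three parties, and for tagged two-party protocols with echoes. Thus static tags alone do not give decidability, which answers a question recorded by Arapinis, Delaune and Kremer.
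\end{abstract}

\maketitle

\section{Introduction}

The Maude-NPA \cite{EMM09} analyzes a cryptographic protocol by searching backwards from a description of an attack. It places no bound on the number of sessions and never identifies distinct nonces. An attack that it finds is therefore real, and a search that ends without one is a proof of security. The difficulty is to make the search end. Escobar, Meadows and Meseguer \cite{EMM11} developed several state space reductions for this purpose, among them grammars, transition subsumption and the super-lazy intruder. Together these made the search finite on all of their benchmarks, including Needham-Schroeder-Lowe and Diffie-Hellman. No reduction can do this for every protocol, since secrecy is undecidable even for messages of bounded size \cite{DLMS04}. We ask for which protocols a finite search can be guaranteed.

The natural candidates are the \emph{tagged} protocols, in which every encryption and hash carries a constant identifying its place in the protocol. Tags prevent type confusion and bound the size of the messages needed in an attack \cite{HLS03,AD07}. They also make resolution terminate on the Horn clause abstraction of a protocol \cite{BP05}, but that abstraction admits false attacks. Arapinis, Delaune and Kremer \cite{ADK14} obtain decidability in the exact model by adding \emph{dynamic} tags, which contain a nonce from each participant. They record as open the question whether static tags suffice.

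We prove that static tags do not suffice in general, and that they do suffice for two parties under one further condition. An \emph{echo} is, roughly, a cryptographic term that a party both sends and relies on, and that combines two of its peer's values with none of its own. A two-party protocol has no echo if each party generates only one fresh value. Nor does it have one if every cryptographic term that a party sends involves one of its own nonces, as happens when keys are derived from a transcript containing that nonce. Section~\ref{sec:model} gives the precise definitions.

\begin{theorem}\label{thm:main}
Given a tagged two-party protocol and an attack pattern that together are echo-free, it is decidable in exponential time whether there is an attack. The problem is EXPTIME-complete, already for secrecy and without Diffie-Hellman.
\end{theorem}

\begin{theorem}\label{thm:undec}
Secrecy is undecidable for (i) tagged echo-free protocols with three parties, and (ii) tagged protocols with two parties. This holds without Diffie-Hellman, and for protocols that have one strand per party and a complete honest run.
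\end{theorem}

In Theorem~\ref{thm:main} the numbers of sessions, nonces and agents are unbounded, as is the size of messages. Attack patterns express secrecy and agreement, optionally with disclosure of long-term keys. There are three restrictions in the model. First, the only Diffie-Hellman law is that exponents commute, as in the running example of \cite{EMM11}. Second, honest exponents are never disclosed, and Diffie-Hellman secrets occur in sent messages only within keys and hashes. Third, both parties describe a tagged message by the same term, so neither can treat part of it as an opaque ticket.

Earlier decidable classes with unbounded nonces restrict how secrets and messages may depend on one another. Lowe \cite{Lowe99} and Ramanujam and Suresh \cite{RS03} exclude temporary secrets and composed keys. Fr\"oschle \cite{Fro15} decides leakiness, a variant of secrecy that does not allow for temporary secrets. Chr\'etien, Cortier, Delaune and Sundararajan \cite{CCD15,CDS21} require an acyclic dependency graph. D'Osualdo, Ong, Tiu and Stutz \cite{DOT17,DS20} require depth-boundedness, a semantic condition that forbids unbounded chains of encrypted keys. Dougherty and Guttman \cite{DG14} treat a richer Diffie-Hellman algebra than ours, for protocols of a restricted ``lightweight'' form. Our class does not contain these classes, most of which allow more parties. On the other hand, it imposes no acyclicity or depth condition. What makes it decidable is that every attack can be unravelled into a \emph{tree} of sessions. A search state can then be split along the edges of the tree into small states that are solved independently.

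Section~\ref{sec:background} fixes the message algebra and Section~\ref{sec:model} the execution model. Section~\ref{sec:reductions} presents the reductions, relates them to earlier techniques, and proves the upper bound. Section~\ref{sec:limits} proves the lower bounds, and Section~\ref{sec:conclusions} concludes.

\section{Background on Messages and Deduction}\label{sec:background}

We fix infinite sets of \emph{honest agents}, \emph{dishonest agents}, \emph{public constants} and \emph{fresh constants}. Each agent $a$ has a \emph{static exponent} $d(a)$. Each nonempty finite multiset $\bar a$ of agents has a \emph{long-term key} $k(\bar a)$. Thus $k(a)$ is a private key and $k(a,b)$ is a shared key. All of these are \emph{atoms}.

\emph{Messages} are built freely from atoms by forming pairs $(u,v)$, hashes $h_\ell(u)$, symmetric encryptions $e_\ell(u,v)$, public-key encryptions $\pe_\ell(u,v)$, and \emph{group elements} $g^M$. Here $\ell$ is a \emph{tag}, the first argument of an encryption is its key, and $M$ is a finite multiset of messages. Tuples are nested pairs. We write $g$ for $g^\emptyset$ and $+$ for multiset union. Exponentiation is given by $\mathit{exp}(g^M,z)=g^{M+\{z\}}$. A signature of $a$ on $u$ is modelled by $h_\ell(k(a),u)$ and is verified by pattern matching.

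The \emph{opening key} of $e_\ell(u,v)$ is $u$. That of $\pe_\ell(a,v)$, for an agent $a$, is $k(a)$. That of $\pe_\ell(h_{\ell'}(z),v)$ is $z$, so that $h_{\ell'}(z)$ can serve as a fresh public key. Other public-key encryptions cannot be opened.

The intruder's \emph{initial knowledge} $I$ consists of all agents, all public constants, $g$, all $g^{d(a)}$, all $d(a)$ with $a$ dishonest, and all $k(\bar a)$ with a dishonest member in $\bar a$. For a set $F$ of messages, $\Comp(F)$ is the closure of $I\cup F$ under pairing, hashing, encryption and exponentiation, with arbitrary tags. A message is \emph{derivable} from $F$ if it can be obtained from $I\cup F$ by these operations, projections, and decryption with the opening key.

\section{The Execution Model}\label{sec:model}

A protocol has finitely many \emph{parties} $A,B,\dots$, which are placeholders for agents. It also has \emph{variables}, which are either \emph{nonce variables} $x,y,\dots$ or \emph{half-key variables} $X,Y,\dots$. Each variable is \emph{owned} by one party and is \emph{foreign} to the others. With $P$ ranging over parties and $\kappa$ over public constants, \emph{terms} are given by
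\begin{align*}
G &::= X \mid g^{d(P)}\\
t &::= P \mid \kappa \mid k(\bar P) \mid y \mid G \mid \dhk(G,G')\\
  &\qquad \mid (t,t') \mid h_\ell(t) \mid e_\ell(t,t') \mid \pe_\ell(P,t) \mid \pe_\ell(h_{\ell'}(t'),t).
\end{align*}
The half key $g^{d(P)}$ is owned by $P$. If $G$ and $G'$ have values $g^M$ and $g^{M'}$, then $\dhk(G,G')$ has value $g^{M+M'}$. We call $G$ and $\dhk(G,G')$ \emph{group terms}, and we call hashes and encryptions \emph{tagged terms}.

The terms on the first line of the grammar for $t$ are \emph{leaves}, and we do not look inside leaves when taking subterms. A variable occurs \emph{openly} in $t$ if it is a subterm of $t$, that is, if it has an occurrence outside $\dhk$. An occurrence of a subterm is a \emph{payload} if it is reached from the root through components of pairs and second arguments of encryptions. Its \emph{guards} are the opening keys of the encryptions passed on the way.

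As in \cite{THG99,EMM11}, behavior is described by strands. A \emph{strand} of party $P$ is a finite sequence of events $t^+$ (send) and $t^-$ (receive) such that:
\begin{enumerate}
\item[(S1)] for each foreign variable in the strand, the first event containing it is a reception in which it occurs openly;
\item[(S2)] $P$ owns at least one argument of each $\dhk$ term, and no $\dhk$ term is a payload of a sent term.
\end{enumerate}
A \emph{protocol} is a finite set of strands. A party may have several strands, for instance for different modes, or for a run in which it leaks its session key.

\begin{definition}[Tagged Protocol]
A protocol is \emph{tagged} if any two tagged subterms of its strands that have the same tag are identical.
\end{definition}

\begin{example}\label{ex:protocols}
In each protocol below, $A$ owns $x$ and $X$, and $B$ owns $y$ and $Y$. In the Needham-Schroeder and Diffie-Hellman protocols the strands of $A$ are, respectively,
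\begin{gather*}
[\,\pe_1(B,(x,A))^+,\ \pe_2(A,(x,y))^-,\ \pe_3(B,y)^+\,],\\
[\,(A,B,X)^+,\ (B,A,Y)^-,\ e_1(\dhk(X,Y),x)^+\,].
\end{gather*}
The strands of $B$ are obtained by reversing the signs. A third tagged protocol is
\begin{align*}
A:&\quad[\,\pe_1(B,x)^+,\ \pe_2(A,y)^-,\ e_3(y,x)^+,\ e_4(x,y)^-\,],\\
B:&\quad[\,\pe_2(A,y)^+,\ \pe_1(B,x)^-,\ e_4(x,y)^+,\ e_3(y,x)^-\,].
\end{align*}
Here the intruder can line up alternating sessions of $A$ and $B$ and deliver the first message of each to the next. This produces arbitrarily long chains of secret keys, each encrypting the next, which is the behavior that depth-boundedness \cite{DS20} excludes.
\end{example}

A \emph{session} consists of a name $s$, a party $P$, a prefix of a strand of $P$, and a substitution $\sigma_s$. The substitution maps parties to agents, with $\sigma_s(P)$ honest. For the variables owned by $P$ we have $\sigma_s(y)=y_s$ and $\sigma_s(X)=g^{X_s}$, where $v_s$ denotes a fresh constant reserved for the variable $v$ and the name $s$. A foreign nonce variable is mapped to an arbitrary message, and a foreign half-key variable to an arbitrary group element. We refer to sessions by their names. An \emph{execution} is an interleaving of finitely many sessions with distinct names in which each received message is derivable from the messages sent before it.

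\subsection{Attack Patterns}

\begin{definition}[Attack Pattern]
An \emph{attack pattern} is based on a prefix $S$ of a strand of some party $P$, and has two components.
\begin{enumerate}
\item The \emph{test strand} is obtained from $S$ by inserting events $k(\bar P)^+$ at any positions, and then appending events $t^-$ with $t$ a subterm of $S$.
\item There is a finite set of \emph{never patterns} $(N,w)$. Here $N$ is a nonempty prefix of a strand of another party, and $w$ is a tuple whose components are parties or common subterms of $S$ and $N$.
\end{enumerate}
An \emph{attack} is an execution consisting of ordinary sessions and one \emph{test session} $\star$. The test session runs the whole test strand and maps every party to an honest agent. Moreover, the never patterns must be \emph{obeyed}: for each $(N,w)$, no session $s$ of the party of $N$ whose prefix extends $N$ has $\sigma_s(w)=\sigma_\star(w)$.
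\end{definition}

\emph{Secrecy} of $t$ is the pattern that appends $t^-$ to a complete strand and has no never pattern. Non-injective \emph{agreement} \cite{Lowe97} on $w$ is expressed by never patterns $(N,w)$. Sending long-term keys after $S$ expresses forward secrecy with respect to those keys, and sending them before $S$ expresses key compromise. Static exponents cannot be disclosed in this way.

\subsection{Echoes}

From now on the test strand is counted among the strands of its party when we speak of terms that a party sends or receives. A term is \emph{needed} by $P$ if it is a subterm of a term received by $P$, or a subterm of a guard in a term sent by $P$.

\begin{definition}[Echo]
An \emph{echo} of $P$ is a tagged term $t$ such that:
\begin{enumerate}
\item $t$ is a payload of a term sent by $P$, and $t$ is needed by $P$;
\item $t$ contains at least two variables foreign to $P$; and
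\item no variable owned by $P$ occurs openly in $t$.
\end{enumerate}
A protocol with an attack pattern is \emph{echo-free} if no party has an echo.
\end{definition}

The protocols of Example~\ref{ex:protocols} are echo-free for every attack pattern. Both taggedness and echo-freeness can be checked in polynomial time.

\section{State Space Reduction Techniques}\label{sec:reductions}

We fix a tagged protocol and an attack pattern, called the \emph{input}, of total size $n$. We apply four reductions. The first replaces intruder deduction by a test that is local to a session. The second bounds the data chosen by the intruder. The third restricts attention to attacks shaped like trees. The fourth splits a search state along such a tree.

\subsection{A Lazy Intruder for Tagged Protocols}\label{sec:lazy}

The lazy intruder \cite{BMV05} postpones the search for the value of a variable. The super-lazy intruder of \cite{EMM11} does the same, and rolls the search back if the variable is instantiated later. In a tagged protocol, a variable holds either a value generated for that variable or a value that the intruder already knows. We can therefore drop values of the second kind permanently. This subsection applies to any number of parties.

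The \emph{genuine} values of a nonce variable $y$ are the constants $y_r$, and those of a half-key variable $X$ are the elements $g^{X_r}$, for any name $r$. The \emph{protected} exponents are the constants $X_r$, for half-key variables $X$, and the $d(a)$ with $a$ honest. We write each group element as $g^{H+M}$, where $H$ consists of its protected exponents. The remainder $M$ is its \emph{mask}.

\begin{definition}[Local Deduction]\label{def:local}
For a set $F$ of messages, a session $s$ and a term $t$, the relation $F\vdash_s t$ holds in the following cases:
\begin{enumerate}
\item $t$ is a party or a public constant;
\item $t$ is a long-term key and $\sigma_s(t)\in I\cup F$;
\item $t$ is a nonce variable whose value is not genuine, or is genuine and lies in $F$;
\item $t$ is a group term with value $g^{H+M}$, where $|H|\le1$ and $g^H\in I\cup F$;
\item $t$ is a pair or a tagged term, and $F\vdash_s t'$ for each argument $t'$ of $t$;
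\item $t$ is a tagged term and $\sigma_s(t)\in F$.
\end{enumerate}
\end{definition}

A session $s$ \emph{passes} an event under $F$ if $F\vdash_s t$ for every reception $t^-$ up to and including that event. A payload of a term sent by $s$ is \emph{extractable} if it is a tagged term, a long-term key, or a variable with a genuine value. We use three finite sets.
\begin{itemize}
\item $\Ex_s$ is the set of values of the extractable payloads of $s$.
\item $\Out_s(F)\subseteq\Ex_s$ consists of the values of those extractable payloads for which $s$ passes the sending event under $F$ and $F\vdash_s t$ for every guard $t$.
\item $\In_s$ is the set of messages whose membership in $F$ is tested by clauses 2, 3, 4 and 6, as $t$ ranges over the terms needed by the party of $s$.
\end{itemize}
Both $\Out_s(F)$ and the set of events passed are monotone in $F$, and depend only on $F\cap\In_s$.

\begin{definition}[System]
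A \emph{system} is a possibly infinite set of sessions with distinct names that has exactly one test session and obeys the never patterns. Its \emph{closure} is the union of the increasing sequence $F_0=\emptyset$, $F_{i+1}=\bigcup_s\Out_s(F_i)$. The system is \emph{successful} if the test session passes all its events under the closure.
\end{definition}

In an attack we may assume that each foreign variable not used by a session has a public constant or $g$ as its value there. This affects neither the events nor the never patterns.

\begin{lemma}\label{lem:lazy}
The sessions of an attack form a successful system in which the value of each half-key variable has at most one protected exponent.
\end{lemma}

\begin{proof}
Let $E_i$ be the least set $E$ that contains the value of every extractable payload, sent within the first $i$ events, whose guards have their values in $\Comp(E)$. Put $C_i=\Comp(E_i)$.

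No protected exponent lies in $C_i$. The only group elements in $I\cup E_i$ have the forms $g$, $g^{d(a)}$ and $g^{X_r}$. So if $E\subseteq E_i$ and $g^{H+M}\in\Comp(E)$, then $|H|\le 1$ and $g^H\in I\cup E$. Since $I\cup E_i$ contains no pairs, induction on $t$ now gives
\begin{equation}\label{eq:comp}
E\subseteq E_i\ \text{ and }\ \sigma_s(t)\in\Comp(E)\quad\Longrightarrow\quad E\vdash_s t .
\end{equation}
We prove two claims by induction on $i$:
\begin{enumerate}
\item[(a)] each variable used by a session within the first $i$ events has a value there that is genuine or lies in $C_i$;
\item[(b)] each message derivable after $i$ events lies in $C_i$.
\end{enumerate}

For (a), owned variables are always genuine. Suppose that event $i$ is the first use of a foreign variable $v$ by $s$. By (S1) it is a reception $t^-$ in which $v$ occurs openly, and $\sigma_s(t)\in C_{i-1}$ by (b). Descend from the root of $t$ towards $v$. As long as the value of the current pair or tagged term is not in $E_{i-1}$, the values of its arguments are in $C_{i-1}$. So either $\sigma_s(v)\in C_{i-1}$, or we meet a tagged term $t'$ above $v$ with $\sigma_s(t')\in E_{i-1}$. In the second case $\sigma_s(t')$ is the value of a tagged payload sent earlier by a session $r$. That payload is $t'$ itself, because the protocol is tagged. Hence $\sigma_s(v)=\sigma_r(v)$, and (a) for $i-1$ applies.

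For (b), call a payload sent within the first $i$ events \emph{exposed} if the values of its guards lie in $C_i$. Every exposed payload has its value in $C_i$. Indeed, an extractable one has its value in $E_i$, other variables are covered by (a), and the components of an exposed pair are exposed. By (S2), all remaining payloads have values in $I$. In particular, $C_i$ contains the messages sent. It is closed under composition and projection. Consider an encryption in $C_i$ whose opening key is in $C_i$. Either it was composed from members of $C_i$, or it is the value of an exposed payload, whose second argument is then exposed too. In both cases the plaintext is in $C_i$. This proves (b).

Claim (a) gives the statement about half keys. Finally, let $F$ be the closure. We show $E_i\subseteq F$ by induction on $i$. By (b), \eqref{eq:comp} and $E_{i-1}\subseteq F$, each of the first $i$ events is passed under $F$. Applying \eqref{eq:comp} to the guards, each stage in the inductive construction of $E_i$ then stays inside $F$. It follows that all events of the attack are passed under $F$.
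\end{proof}

\subsection{Bounding the Intruder's Data}\label{sec:normal}

For the rest of Section~\ref{sec:reductions} there are two parties. We now collapse agents, masks and non-genuine nonce values to polynomially many representatives. Reductions of this kind are known for agents \cite{CC04}, for ill-typed values \cite{HLS03,AD07} and for half keys \cite{Mod11}. We give a joint proof that also preserves never patterns.

Fix a set $\Ag$ of $2n+3$ honest and $2n+3$ dishonest agents, and public constants $\kappa_0,\dots,\kappa_n$. A substitution is \emph{normal} if it maps:
\begin{itemize}
\item each party into $\Ag$;
\item each nonce variable to a genuine value or to some $\kappa_i$;
\item each half-key variable to some $g^{H+M}$ with $|H|,|M|\le 1$, in which every exponent is some $\kappa_i$, some $d(a)$ with $a\in\Ag$, or some $X_r$ with $X$ any half-key variable.
\end{itemize}
Sessions and systems are normal if their substitutions are.

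\begin{proposition}\label{prop:normal}
There is an attack if and only if there is a successful normal system.
\end{proposition}

\begin{proof}
In a normal session, all non-genuine nonce values and all members of masks are in $I$. So $F\vdash_s t$ implies that $\sigma_s(t)$ is derivable from $F$. Given a normal system, induction on $i$ shows that any execution of initial parts of its sessions can be extended so that any given finite subset of $F_i$ becomes derivable. If the system is successful, we can complete the test session in this way. Shortening or omitting other sessions preserves the never patterns, so we obtain an attack.

Conversely, take the system given by Lemma~\ref{lem:lazy}. Call an agent $a$ \emph{kept} if it is the value of a party in $\star$, or if some half-key variable has a value $g^{H+M}$ in $\star$ with $H=\{d(a)\}$ or $M=\{d(a)\}$. At most $2n+2$ agents are kept, and after renaming they lie in $\Ag$. Define a map $\rho$ as follows.
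\begin{itemize}
\item It fixes the kept agents. It sends all other honest agents to one spare honest agent of $\Ag$, and all other dishonest agents to one spare dishonest agent. It acts accordingly on long-term keys and static exponents, and it fixes each $X_r$.
\item On masks, $\rho(\emptyset)=\emptyset$ and $\rho(\{d(a)\})=\{d(\rho(a))\}$. The other masks of half-key variables in $\star$ go injectively to $\{\kappa_1\},\dots,\{\kappa_n\}$. All remaining masks go to $\{\kappa_0\}$.
\item On group elements, $\rho(g^{H+M})=g^{\rho(H)+\rho(M)}$, where $\rho$ acts on $H$ elementwise.
\end{itemize}
For a nonce variable $y$, let $\rho_y$ fix the genuine values of $y$, send $\sigma_\star(y)$ to $\kappa_1$ if it is not genuine, and send every other message to $\kappa_0$. Applying these maps to $\sigma_s$ gives a normal substitution $\sigma'_s$.

For each leaf $t$ in a strand of the party of $s$, the value $\sigma'_s(t)$ is the image of $\sigma_s(t)$ under a map that does not depend on $s$. For a $\dhk$ leaf this map is $\rho$, because by (S2) one argument has an empty mask. Moreover, by the choice of kept agents and masks, no value other than $\sigma_\star(t)$ is mapped to $\sigma'_\star(t)$. Two instances of a term are equal exactly when they agree at all leaves. So, for a term $t$ used by the parties of both $r$ and $s$,
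\[
\sigma_s(t)=\sigma_r(t)\quad\Longrightarrow\quad\sigma'_s(t)=\sigma'_r(t),
\]
and the converse holds when $r=\star$. The converse shows that the new sessions obey the never patterns.

The implication, together with tagging, shows that $\sigma_s(t)\mapsto\sigma'_s(t)$, for $t$ extractable in $s$, is a well-defined map on $\bigcup_s\Ex_s$. It fixes genuine values. Write $F'$ for the image of a set $F\subseteq\bigcup_s\Ex_s$. Each clause of Definition~\ref{def:local} is preserved: if $F\vdash_s t$ in the old system, then $F'\vdash_s t$ in the new one. By induction, the image of each stage of the old closure lies in the same stage of the new closure. Hence the new system is successful.
\end{proof}

\subsection{Unravelling Attacks into Trees}\label{sec:trees}

The \emph{support} $\supp(u)$ of a message $u$ is the set of names $r$ such that some constant $v_r$ occurs in $u$. A session $s$ \emph{mentions} the names in the supports of the values of $\sigma_s$. The \emph{graph} of a system joins two distinct sessions if one mentions the other. We may assume that every name mentioned is the name of a session. To ensure this we add \emph{idle} sessions, which have an empty prefix and map their foreign variables to $\kappa_0$ or $g$.

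The graph can contain cycles, since the intruder decides which values reach which sessions. We show that cycles never help the intruder. The method is that of the tree model property of guarded logics \cite{Gra99} and of universal covers of networks \cite{Ang80}. It applies here because two sessions can share only very special messages.

An \emph{item} is an instance of a subterm of the input under a normal substitution. It is \emph{simple} if it is such an instance of a subterm containing at most one variable. The support of a simple item has at most one element.

\begin{lemma}\label{lem:sharing}
Let $r$ and $s$ be normal sessions with distinct names.
\begin{enumerate}
\item[(i)] If they belong to different parties, $t$ is a subterm of strands of both parties, and $u=\sigma_r(t)=\sigma_s(t)$, then $\supp(u)\subseteq\{r,s\}$.
\item[(ii)] If the input is echo-free and $u\in\Ex_r\cap\In_s$ is not simple, then $\emptyset\neq\supp(u)\subseteq\{r,s\}$.
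\end{enumerate}
\end{lemma}

\begin{proof}
For (i) it suffices to consider the leaves of $t$. A variable is owned by one of the two parties, so its common value is generated by $r$ or by $s$. In a leaf $\dhk(G,G')$, each party owns one argument by (S2). Let $z$ and $z'$ be the protected exponents of these arguments in their owners' sessions. The common value of the leaf has at most two protected exponents, and it contains both $z$ and $z'$. If $z\ne z'$ there is no other protected exponent, and normal masks have empty support. If $z=z'$, then both arguments are static half keys and the support is empty. The remaining leaves have empty support.

For (ii), we have $u=\sigma_r(t)$ for an extractable payload $t$ with at least two variables, so $t$ is a tagged term. Since $u\in\In_s$ and the protocol is tagged, $t$ is needed by the party of $s$ and $u=\sigma_s(t)$. If the parties differ, then (i) applies. The support is nonempty because each variable of $t$ is owned by one of the two.

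Suppose that both sessions belong to $P$. No variable of $P$ occurs openly in $t$, since it has different values in $r$ and $s$. As $t$ is not an echo, it contains at most one foreign variable. It therefore contains an owned variable, and so $r,s\in\supp(u)$. But with at most one foreign variable, the support of $\sigma_s(t)$ contains at most one name besides $s$. Hence $\supp(u)=\{r,s\}$.
\end{proof}

\begin{example}
The last case of the proof does occur. Suppose that $A$ may leak a session key $h_2(\dhk(X,Y))$. Two sessions $r$ and $s$ of $A$ that receive each other's half keys both compute $h_2(g^{\{X_r,X_s\}})$, so one of them can leak the key of the other. Our reductions preserve such reflection attacks.
\end{example}

\begin{theorem}[Tree-Shaped Attacks]\label{thm:forest}
If a tagged, echo-free two-party input has an attack, then it has a successful normal system whose graph is a forest.
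\end{theorem}

\begin{proof}
Take a successful normal system, by Proposition~\ref{prop:normal}. Choose a base vertex in each component of its graph, choosing $\star$ in the component of $\star$. A \emph{node} is a finite walk from a base vertex that never immediately reverses an edge. Joining each walk to its one-step extensions makes the nodes into a forest. Let $\pi(\alpha)$ be the last vertex of the node $\alpha$, and call the walk of length zero at $\star$ the \emph{root}.

If $r$ is equal or adjacent to $\pi(\alpha)$, then exactly one node over $r$ is equal or adjacent to $\alpha$. We denote it by $\alpha[r]$. For a message $u$ whose support consists of such names $r$, let $u^\alpha$ be the result of replacing each $v_r$ by $v_{\alpha[r]}$. This is an injective renaming. It is defined on the values of $\sigma_{\pi(\alpha)}$, and on $\In_{\pi(\alpha)}$ and $\Ex_{\pi(\alpha)}$.

Make each node $\alpha$ a session, with the party and prefix of $\pi(\alpha)$ and with $\sigma_\alpha(t)=\sigma_{\pi(\alpha)}(t)^\alpha$. The root is the test session. The other nodes over $\star$ run only the prefix $S$ on which the test strand is based. These sessions are normal, and their graph is contained in the forest. Replacing each $v_\alpha$ by $v_{\pi(\alpha)}$ would turn a violation of a never pattern into a violation in the old system. So the new sessions form a system.

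Let $F_i$ and $\widetilde F_i$ be the stages of the old and the new closure. We claim that, for all nodes $\alpha$,
\[
u\in F_i\cap\In_{\pi(\alpha)}\quad\Longrightarrow\quad u^\alpha\in\widetilde F_i .
\]
This is trivial for $i=0$. For $i>0$, let $s=\pi(\alpha)$ and choose $r$ with $u\in\Out_r(F_{i-1})$. We find a node $\beta$ over $r$ with $u^\beta=u^\alpha$, using the first of the following cases that applies.
\begin{itemize}
\item If $\supp(u)=\emptyset$, take any node over $r$, and take the root if $r=\star$.
\item If $r=s$, take $\beta=\alpha$.
\item If $\supp(u)=\{o\}$, then $o$ is equal or adjacent to each of $r$ and $s$. Put $\gamma=\alpha[o]$ and $\beta=\gamma[r]$. Then $\beta[o]=\gamma=\alpha[o]$.
\item Otherwise $u$ is not simple, and $\supp(u)=\{r,s\}$ by Lemma~\ref{lem:sharing}(ii). Take $\beta=\alpha[r]$, so that $\beta[s]=\alpha$.
\end{itemize}
By the induction hypothesis at $\beta$, we have $(F_{i-1}\cap\In_r)^\beta\subseteq\widetilde F_{i-1}$. Hence $u^\beta\in\Out_\beta(\widetilde F_{i-1})$. This also holds when $r=\star$ and $\beta$ is not the root. In that case $u$ has nonempty support, so it comes from $S$ and not from an inserted key disclosure.

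The claim, applied to the root, shows that the new system is successful.
\end{proof}

\subsection{Splitting States}\label{sec:split}

Transition subsumption \cite{EMM11} compares whole states, and these grow as strands are added. Theorem~\ref{thm:forest} allows us to keep only what crosses one edge of the tree. What crosses an edge is a list of messages, in the order in which the intruder learns them. Some must be produced below the edge, and the others are promised from above. As in Maude-NPA, each message is learned only once.

\begin{example}
In Lowe's attack \cite{Lowe96} on the first protocol of Example~\ref{ex:protocols}, the test session belongs to $B$. Its neighbor $s$ is a session of $A$, run by an agent $a$ with a dishonest peer. The list on the edge between them is
\[
x_s,\qquad \pe_2(a,(x_s,y_\star)),\qquad y_\star .
\]
The side of $s$ must produce the first message unaided. It is then promised the second, and must produce the third. It needs no other information about the test session.
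\end{example}

For a normal session $s$, consider the members of $\In_s\cup\Ex_s$ together with the simple items whose support is contained in $\{s\}$. Their number is at most some $q=O(n^5)$. Indeed, there are $O(n)$ subterms, $O(n^2)$ choices for the two parties, and $O(n^2)$ choices for the value of a single variable. For a list $L$ without repetitions, $L_{<u}$ denotes the set of members that precede $u$.

A \emph{prohibition} is a triple $(N,w,u)$, where $(N,w)$ is a never pattern and $u$ is a normal instance of $w$. Its support is $\supp(u)$. A session $s$ of the party of $N$ \emph{violates} it if its prefix extends $N$ and $\sigma_s(w)=u$.

\begin{definition}[Local State]
A \emph{local state} $(r,s,L,O,W)$ consists of two distinct names $r$ and $s$, a list $L$ of at most $q$ distinct items, a set $O$ of members of $L$, and a set $W$ containing at most one prohibition for each never pattern. All supports must be contained in $\{r,s\}$. The members of $O$ are \emph{obligations}, and the other members of $L$ are \emph{promises}.
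\end{definition}

\begin{definition}[Split]
A \emph{split} of $(r,s,L,O,W)$ consists of:
\begin{enumerate}
\item new names $s_1,\dots,s_m$, with $m\le q+n$;
\item an ordinary normal session named $s$ that mentions only names among $r,s,s_1,\dots,s_m$ and violates no prohibition in $W$;
\item a list $L'$ of at most $q$ distinct items over these names, having $L$ as a subsequence;
\item local states $(s,s_i,L_i,O_i,W_i)$, the \emph{successors}, where $L_i$ is a subsequence of $L'$ and $W_i$ consists of the prohibitions in $W$ with support contained in $\{s,s_i\}$.
\end{enumerate}
Every $u\in L'$ that is not a promise of the given state must lie in $\Out_s(L'_{<u})$ or in some $O_i$.

An \emph{initial split} is defined in the same way, except that there is no $r$, the list $L$ is empty, $s$ is a normal test session that passes all its events under $L'$, and $W$ consists of $(N,w,\sigma_s(w))$ for all never patterns $(N,w)$.
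\end{definition}

The \emph{solved} states form the least set that contains every local state with $O=\emptyset$, and every local state having a split whose successors are all solved. This set is invariant under renaming.

\begin{theorem}[Soundness and Completeness]\label{thm:split}
A tagged, echo-free two-party input has an attack if and only if some initial split has only solved successors.
\end{theorem}

\begin{proof}
\emph{Soundness.} The initial split and the derivations of its successors form a finite tree. Rename the new names of the different splits apart. Collect the sessions of all the splits, and add an idle session $s$ for each state $(r,s,L,\emptyset,W)$ that is not split. Each session mentions only itself and its neighbors in the tree.

These sessions obey the never patterns. Suppose that $s$ violates $(N,w,u)$, where $u=\sigma_\star(w)$. Then $s$ is not idle, and $\supp(u)\subseteq\{\star,s\}$ by Lemma~\ref{lem:sharing}(i), applied to the components of $w$. If the support is empty, every state has inherited the prohibition. Otherwise one of $\star$ and $s$ mentions the other, so $s$ is a child of $\star$ and has inherited it. Both cases contradict the definition of a split.

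Let $F$ be the closure of this system. We show by induction from the leaves that each state $(r,s,L,O,W)$ of the tree satisfies
\[
u\in O\ \text{ and }\ L_{<u}\subseteq F\quad\Longrightarrow\quad u\in F .
\]
Assume the premise, and go through the members $v$ of $L'$ in order, up to and including $u$. If $v$ is a promise, then $v\in L_{<u}\subseteq F$. If $v\in\Out_s(L'_{<v})$, then $v\in F$ because $L'_{<v}\subseteq F$. If $v\in O_i$, then $(L_i)_{<v}\subseteq L'_{<v}\subseteq F$, and the induction hypothesis gives $v\in F$.

The initial split has no promises, so the same argument puts its whole list inside $F$. The system is thus successful, and Proposition~\ref{prop:normal} gives an attack.

\emph{Completeness.} Take the system of Theorem~\ref{thm:forest}. Join $\star$ to one session in each other component, so as to obtain a tree rooted at $\star$. All sets $\In_s$ are finite. By tracing dependencies back through the stages of the closure, we therefore find a finite list $\Lambda$ of distinct items, and a session $\src(u)$ for each $u\in\Lambda$, such that
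\[
u\in\Out_{\src(u)}(\Lambda_{<u})
\]
and $\star$ passes all its events under $\Lambda$.

Call $s$ a \emph{user} of $u$ if $u\in\In_s$. Call $u$ \emph{shared} if it has a user other than $\src(u)$. We assign to each $u\in\Lambda$ a set $T(u)$ of sessions such that:
\begin{enumerate}
\item[(T1)] $T(u)$ is connected in the tree, and contains $\src(u)$ and all users of $u$;
\item[(T2)] if $r,s\in T(u)$ are adjacent, then $\supp(u)\subseteq\{r,s\}$;
\item[(T3)] if $s\in T(u)$, then $u\in\In_s\cup\Ex_s$, or $u$ is simple and $\supp(u)\subseteq\{s\}$.
\end{enumerate}
If $u$ is not shared, take $T(u)=\{\src(u)\}$. If it is shared, Lemma~\ref{lem:sharing}(ii) leaves three cases.
\begin{itemize}
\item The support is empty. Then $u$ is simple, and we let $T(u)$ be the whole tree.
\item The support is $\{o\}$. Let $T(u)$ consist of $o$, $\src(u)$ and the users. Each member other than $o$ mentions $o$, so $T(u)$ is a star with center $o$. If $u$ is not simple, then $o$ is itself the source or a user, which gives (T3).
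\item The support has two elements. Then it equals $\{\src(u),s\}$ for every user $s\ne\src(u)$. We take $T(u)=\supp(u)$, which is an edge.
\end{itemize}
Let $\Lambda_s$ be the subsequence of those $u\in\Lambda$ with $s\in T(u)$. It has at most $q$ members by (T3), and it contains $\Lambda\cap\In_s$ by (T1).

To a session $s$ with parent $r$ we assign a tuple $(r,s,L,O,W)$. The list $L$ is the common part of $\Lambda_r$ and $\Lambda_s$. The set $O$ consists of the members of $L$ whose source is in the subtree of $s$. The set $W$ consists of the prohibitions inherited along the path from $\star$. By (T2) this is a local state. We show that it is solved, by induction on the finite number of sessions that lie on a downward path from $s$ to a source.

If $O=\emptyset$ there is nothing to prove. Otherwise this number is smaller for each child of $s$, so the states of all children are solved. Split the state using the session $s$ itself and $L'=\Lambda_s$. As successors, take the states of the children that are mentioned by $s$ or have an obligation. There are at most $n$ children of the first kind. There are at most $q$ of the second, since their sets of obligations are disjoint subsets of $\Lambda_s$. By (T3), $L'$ uses only permitted names.

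Let $u\in L'$ not be a promise. Either $u\in O$, or $r\notin T(u)$. In both cases $\src(u)$ is in the subtree of $s$, using (T1) in the second. If $\src(u)=s$, then $u\in\Out_s(L'_{<u})$ because $\Lambda\cap\In_s\subseteq\Lambda_s$. Otherwise the source is in the subtree of a child $s_i$. Then $s_i\in T(u)$ by (T1), and so $u\in O_i$. Thus we have a split, and the state is solved. The same construction at $\star$ gives the required initial split.
\end{proof}

We can now prove the upper bound of Theorem~\ref{thm:main}. Up to renaming, a local state or a split uses at most $q+n+2$ names and has a description of size polynomial in $n$. So there are $2^{n^{O(1)}}$ of each, and whether a description is a split can be checked in polynomial time. We mark the states without obligations, and then repeatedly mark every state having a split whose successors are all marked. This computes the solved states in exponential time. It remains to inspect the initial splits and apply Theorem~\ref{thm:split}.

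\section{Limits of State Space Reduction}\label{sec:limits}

Both lower bounds use protocols in which each session publishes Horn rules about the values that it has received. The intruder chooses these values, but can do so only once for each session.

\subsection{Rule Protocols}

Let $\bar P$ be the list of all parties, and put $K=(k(\bar P),\bar P)$. All variables are nonce variables, and each is an \emph{identifier} or a \emph{switch}. A switch has a \emph{reader}, which is a party other than its owner.

A \emph{fact} is a term $h_{\f R}(K,v_1,\dots,v_j)$, which we write $\f R(v_1,\dots,v_j)$. Each tag $\f R$ is used with one fixed list of variables, which we sometimes omit. A \emph{rule} $t_1,\dots,t_j\Rightarrow t$ is the term $e_\ell((t_1,\dots,t_j),t)$, with a tag $\ell$ of its own. Its conclusion is a fact, and its premises are facts or switches. An \emph{axiom} is a rule without premises, and is represented by its conclusion alone.

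The owner of a switch $z$ has the axiom $\f{On}_z(z)$, and no other rule concludes this fact. The reader may use the premise $z$, written $(z=0)$, and the premise $\f{On}_z(z)$, written $(z=1)$.

The \emph{announcement} of a party that owns variables is the tuple of its identifiers and of the terms $\pe_{\ell_z}(Q,z)$, for each switch $z$ that it owns, where $Q$ is the reader of $z$. In a \emph{rule protocol}, each party has one strand, in which it:
\begin{enumerate}
\item sends its announcement, if it has one;
\item receives the announcements of the other parties whose variables it uses;
\item sends the tuple of its rules;
\item receives the tuples of rules addressed to it.
\end{enumerate}
A rule protocol is tagged. It has a \emph{complete honest run}, in which there is one complete session of each party and every message is delivered unchanged. In the protocols below, every party can compute what it sends and check what it receives. We ask for the secrecy of a fact $\f{Goal}$ without variables, tested on a strand whose rules contain it.

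A \emph{structure} is a finite set of sessions that all assign the same honest agents to the parties. The \emph{bit} of a switch $z$ in a session $s$ of its reader is $1$ if $\sigma_s(z)=z_r$ for a session $r$ of the owner in the structure. Otherwise it is $0$. The structure \emph{derives} the least set of instances of facts that is closed under the rules of each session $s$, instantiated by $\sigma_s$. Here a premise $(z=b)$ is read as a test on the bit. The structure is \emph{plain} if the value of every foreign variable $v$ is a public constant or is $v_r$ for a session $r$ of its owner in the structure.

\begin{lemma}\label{lem:rules}
If there is an attack on the secrecy of $\f{Goal}$, then some structure derives $\f{Goal}$. If a plain structure derives $\f{Goal}$, then there is such an attack.
\end{lemma}

\begin{proof}
Given an attack, let $F$ be the closure of the successful system of Lemma~\ref{lem:lazy}. Take as the structure all sessions with the same agents as $\star$, and let $s$ be one of them.

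No long-term key is a payload, so $F$ contains none. Hence $F\vdash_s t$ holds for a fact $t$ only if $\sigma_s(t)\in F$. Because of $K$, this instance can be extracted only from a session of the structure, as the conclusion of a rule. In particular, $F\vdash_s\f{On}_z(z)$ implies that the bit of $z$ in $s$ is $1$. The only payload occurrence of a switch $z$ is in its owner's announcement, where it is guarded by the reader's private key. So $z_r\notin F$ for $r$ in the structure, and $F\vdash_s z$ implies that the bit is $0$.

The same holds for each stage $F_i$. By induction on $i$, the structure derives every instance of a fact with its agents that lies in $F_i$. Since the system is successful, it derives $\f{Goal}$.

Conversely, let the sessions of a plain structure send their announcements. The intruder can then supply the announcements that they expect, by replaying or forging each component. The sessions then send their rules. A switch with bit $0$ has a public value, and for a switch with bit $1$ the instance of $\f{On}_z$ has been sent. So the intruder obtains every derived fact by successive decryptions. A further honest run with the same agents provides the test session.
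\end{proof}

\subsection{Exponential Time Is Necessary}

Let $\psi(u)$ and $\varphi(u,u_1,u_2)$ be Boolean circuits on strings of $m$ bits, with negations only at the inputs. The \emph{winning} strings form the least set that contains $u$ whenever $\psi(u)$ holds, or $\varphi(u,u_1,u_2)$ holds for some winning $u_1$ and $u_2$. Whether $0^m$ is winning expresses acceptance by an alternating machine with polynomial space, and is therefore EXPTIME-hard \cite{CKS81}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $P$ be either of two parties and $Q$ the other. The party $P$ owns identifiers $x^P_1,x^P_2$ and reads switches $z^P_1,\dots,z^P_m$ owned by $Q$. Their bits form the \emph{string} of a session of $P$. The rules of $P$ are addressed to $Q$. For $j\in\{1,2\}$, $1\le i\le m$ and $b\in\{0,1\}$, they include
\begin{align*}
(z^P_i=b)&\Rightarrow\f{Bit}^P_{j,i,b}(x^P_j),\\
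\f{Gate}^P_\psi(x^P_1)&\Rightarrow\f{Win}^P_j(x^P_j),\\
\f{Gate}^P_\varphi(x^P_1),\ \f{Win}^Q_1(x^Q_1),\ \f{Win}^Q_2(x^Q_2)&\Rightarrow\f{Win}^P_j(x^P_j),\\
\f{Win}^P_1(x^P_1),\ (z^P_1=0),\dots,(z^P_m=0)&\Rightarrow\f{Goal}.
\end{align*}
There is a fact $\f{Gate}^P_\gamma(x^P_1)$ for each gate $\gamma$, where $\psi$ and $\varphi$ also denote the output gates. This fact is concluded by one rule if $\gamma$ is a conjunction, and by one rule per input if it is a disjunction. The literal ``bit $i$ of $u$ is $b$'' is concluded from $(z^P_i=b)$. The literal ``bit $i$ of $u_j$ is $b$'' is concluded from $\f{Bit}^Q_{j,i,b}(x^Q_j)$.

The protocol has polynomial size. It is echo-free, because facts and encrypted switches contain at most one variable, and no party needs its own encrypted rules.

In any structure, facts $\f{Bit}$, $\f{Gate}$ and $\f{Win}$ about an identifier are concluded only by the session that generated it. So the $\f{Bit}$ facts describe the string of that session correctly. If a session uses the third rule, its values of $x^Q_1$ and $x^Q_2$ are identifiers of sessions for which $\f{Win}$ has been derived. By induction on gates, $\varphi$ holds of the three strings. Induction on derivations now shows that $\f{Win}$ is derived only for sessions with winning strings. Hence $\f{Goal}$ is derived only if $0^m$ is winning.

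Conversely, suppose that $0^m$ is winning. Take one session of each party for each winning string. If the string first became winning through $\varphi(u,u_1,u_2)$, let $x^Q_j$ be the corresponding identifier of the session of $Q$ for $u_j$. Otherwise let $x^Q_j$ be a public constant. Realizing the bits $0$ by public constants, we obtain a plain structure that derives $\f{Goal}$. Lemma~\ref{lem:rules} completes the reduction.
\end{proof}

\subsection{A Third Party or an Echo}

Lemma~\ref{lem:sharing} fails once two sessions can exchange a fact about two \emph{other} sessions. Such a fact can record the positions of two reading heads on a list of sessions. The resulting argument is the classical one for two-head automata \cite{Ros66}, and is related to the undecidability of Datalog with functional dependencies \cite{AH88}. The point is to carry it out with a single term for each tag.

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
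We reduce from Post's correspondence problem over two letters, which is undecidable \cite{Post46}. Given pairs of words $(u_i,v_i)$, it asks whether $u_{i_1}\cdots u_{i_j}=v_{i_1}\cdots v_{i_j}$ for some nonempty sequence of indices.

Encode the two letters as $00$ and $01$, and use $1$ as an end marker. Build a finite automaton with initial state $p_0$ and final state $p_f$, whose edges are labelled ``head $1$ reads $b$'' or ``head $2$ reads $b$''. An accepting path chooses a nonempty sequence of indices. For each index $i$, it reads the code of $u_i$ with head~1 and then the code of $v_i$ with head~2. Finally it reads $1$ with each head. Since $\{00,01,1\}$ is a prefix code, one of the two words read is a prefix of the other exactly when the indices form a solution. In that case the two words are equal.

There are three parties. The party $B$ owns identifiers $y_1,\dots,y_6$. The party $A$ owns an identifier $x$ and a switch $z$, which is read by $B$. The party $C$ owns nothing. The rules of $B$ are addressed to $A$, and those of $A$ and $C$ are addressed to $B$.

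A session of $B$ is a list cell. It has the axioms $\f{Link}(y_5,x)$ and $\f{Same}_{ij}(y_i,y_j)$ for $i<j$, and the rules
\[
(z=b)\Rightarrow\f{Lab}_b(y_5)\qquad(b=0,1).
\]
For each state $p$ there are two facts, $\f{At}_p(y_1,y_2)$ and $\f{To}_p(y_3,y_4)$. Besides $\f{On}_z(z)$, the party $A$ has the rules
\begin{align*}
\f{Link}(y_5,x)&\Rightarrow\f{Next}(y_5,y_6),\\
\f{To}_p,\ \f{Same}_{13},\ \f{Same}_{24}&\Rightarrow\f{At}_p\qquad\text{for each state }p.
\end{align*}
The party $C$ has the rules $\f{Same}_{34}\Rightarrow\f{To}_{p_0}$ and $\f{At}_{p_f}\Rightarrow\f{Goal}$. For each edge from $p$ to $p'$ on which head~1 or head~2 reads $b$, it also has, respectively,
\begin{align*}
\f{At}_p,\ \f{Same}_{15},\ \f{Lab}_b,\ \f{Next},\ \f{Same}_{36},\ \f{Same}_{24}&\Rightarrow\f{To}_{p'},\\
\f{At}_p,\ \f{Same}_{25},\ \f{Lab}_b,\ \f{Next},\ \f{Same}_{46},\ \f{Same}_{13}&\Rightarrow\f{To}_{p'}.
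\end{align*}

This protocol is echo-free. No party needs its own encrypted rules, and the encrypted switch has one variable. Every fact concluded by $B$ openly contains a variable of $B$. The facts with two variables concluded by $A$ are $\f{Next}$ and the $\f{At}_p$. These occur neither in the premises of $A$ nor in what $A$ receives. The same holds for $C$ and the facts $\f{To}_p$. Finally, $\f{Goal}$ has no variables.

Consider any structure. The \emph{label} of a cell is its bit for $z$. An instance of $\f{Same}_{ij}$ is derived exactly for the corresponding identifiers of a single cell. An instance of $\f{Lab}_b$ is derived exactly for the cells with label $b$.

For cells $s$ and $s'$, write $s\to s'$ if $\f{Next}((y_5)_s,(y_6)_{s'})$ is derived. A session $r$ of $A$ that derives this fact needs $\f{Link}((y_5)_s,x_r)$, which forces $\sigma_s(x)=x_r$. Thus $s$ determines $r$, and $\sigma_r(y_6)$ determines $s'$. So each cell has at most one successor.

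By induction on derivations, every derived instance of $\f{At}_p$ or $\f{To}_p$ consists of identifiers of two cells $s_1$ and $s_2$ with the following property. There are a cell $s_0$ and an automaton path from $p_0$ to $p$ on which head $i$ reads the labels along a $\to$-walk from $s_0$ to $s_i$, omitting the last cell, for $i=1,2$. Since successors are unique, one of the two words is a prefix of the other. Hence, if $\f{Goal}$ is derived, the instance has a solution.

Conversely, suppose that there is a solution, and let $b_0\cdots b_{m-1}$ be the word read by both heads. Take cells $s_0,\dots,s_m$, where $s_i$ has label $b_i$ for $i<m$. For each $i<m$, take a session $r_i$ of $A$, and set
\[
\sigma_{s_i}(x)=x_{r_i},\qquad\sigma_{r_i}(y_5)=(y_5)_{s_i},\qquad\sigma_{r_i}(y_6)=(y_6)_{s_{i+1}} .
\]
Then $s_i\to s_{i+1}$. Now follow the accepting path, with both heads starting at $s_0$. For each rule application, add a new session of $C$ or $A$ whose foreign identifiers are those of the cells concerned. Give all remaining foreign variables public values. The resulting plain structure derives $\f{Goal}$, and Lemma~\ref{lem:rules} proves (i).

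For (ii), delete $C$ and give its rules to $A$. The protocol is still tagged, and the argument is unchanged. It is no longer echo-free, since $\f{Next}$, for example, has become an echo.
\end{proof}

It follows that no effective, sound and complete search, whatever reductions it uses, can terminate on all protocols in either class of Theorem~\ref{thm:undec}.

\section{Concluding Remarks}\label{sec:conclusions}

The experiments of \cite{EMM11} showed that a backwards search with unbounded sessions and exact nonces can often be made finite. We have shown that it can always be made finite for tagged, echo-free two-party protocols in the model of Section~\ref{sec:model}. Attacks on these protocols unravel into trees, and only polynomially much information crosses each edge. Splitting states along the edges gives a decision procedure of optimal complexity class. If either a third party or echoes are allowed, secrecy for tagged protocols becomes undecidable.

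Our search differs from the one implemented in Maude-NPA, and we do not claim that the existing tool terminates on the whole class. We have not implemented it. A practical version should generate splits by narrowing instead of enumerating them. We also leave open whether decidability survives the disclosure of honest exponents, or algebraic laws such as inverses and exclusive-or. In those settings Lemma~\ref{lem:lazy} no longer limits the number of sessions that can contribute to a single value.

\end{document}
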